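# The Price of a Finite Crowd: A Cube-Root Law for Low-Rank Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Yu showed that majority voting can be beaten when the expected response matrix of a crowd has rank $d>1$. Their algorithm sorts the workers into $d$ types and queries many workers of each type. A general rank $d$ matrix has no types, and a finite crowd need not contain two similar workers. We ask how many queries per task such a matrix requires, and how this number depends on the size $W$ of the crowd.

Suppose that no worker is worse than a coin flip, and that the mean squared skill on every task is at least $q$, where $q\le 1/d$. For many tasks and any crowd of at least quasi-polynomial size, we prove that the minimax number of queries per task is $q^{-1}(1+d/\ln W)^{1/3}$, up to polylogarithmic factors that do not depend on $W$. A two stage algorithm attains this rate, and no adaptive algorithm improves on it. The upper bound rests on a new moment inequality for nonnegative low-rank matrices.

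## 1 Introduction

**Crowdsourcing: background.** A platform that buys labels from unreliable workers pays for each answer, but it can choose whom to ask from a much larger crowd. This choice matters when workers are specialized. Nobody knows in advance who is competent on a new task, and a single answer does not reveal it. A panel of workers with a common specialty does reveal it, because they agree when the task suits them. Whether such panels exist depends on the size of the crowd.

**Crowdsourcing: formally.** Each task $i\in[T]$ has an unknown answer $a_i\in\{-1,1\}$. Each worker $j\in[W]$ can be asked about each task at most once. The response $M_{ij}$ equals $a_i$ with probability $F_{ij}$ and $-a_i$ otherwise, independently over all pairs. We call $m_{ij}=2F_{ij}-1$ the *skill*, so that $\mathbb E[M_{ij}]=a_im_{ij}$. The *quality* of the crowd on task $i$ is $\frac1W\sum_j m_{ij}^2$. Without knowing $F$, the operator chooses a set $\mathcal E\subset[T]\times[W]$ of queries and estimates $\mathbf a=(a_i)$.

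**Crowdsourcing: prior work.** In the Dawid–Skene model [2], $\mathbb E[M]$ has rank one. Karger, Oh and Shah [5] showed that error $\alpha$ at quality $q$ then costs of order $q^{-1}\ln(1/\alpha)$ queries per task, while majority voting can cost $q^{-2}\ln(1/\alpha)$. The models of [8, 14] add task difficulty, but they keep one ordering of the workers for all tasks.

Shah and Yu [13] asked whether majority voting can be beaten at rank $d>1$. They introduced the $d$-type specialization model, in which a worker has skill $\gamma$ on tasks of the worker's own type and zero skill otherwise. Here $q\approx\gamma^2/d$, and they achieved $O(q^{-1}\ln(d/\alpha))$ queries per task when $T\gtrsim W^3$. Kim, Lee and Chung [9] allow a general $d\times d$ table of skills under an assortativity condition. With unknown task types, their algorithm is order-optimal for tables with one diagonal and one off-diagonal value. Mandal et al. [12] treat two task types when all workers answer all tasks.

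The algorithms of [9, 13] rely on having many interchangeable workers, which low rank alone does not provide. This suggests a question that, to our knowledge, has not been asked:

*If $\mathbb E[M]$ is only known to have rank $d$, how does the number of queries per task depend on the size of the crowd?*

**Crowdsourcing: our contribution.** Consider all $F\ge\frac12$ for which $\mathbb E[M]$ has rank at most $d$ and every task has quality at least $q$. We assume no types, incoherence or spectral gap. Let $q\le1/d$, as in the $d$-type model. Let $T\ge W^3$ and $\ln W\ge C\ln^2(d/q\alpha)$. Theorems 3.1 and 4.1 show that the minimax number of queries per task is

$$
\frac1q\Big(1+\frac d{\ln W}\Big)^{1/3} \tag{1}
$$

up to factors polylogarithmic in $d/(q\alpha)$. The upper bound holds for every $q$. For each fixed $\epsilon>0$, a crowd of polynomial size already achieves $d^{1/3+\epsilon}/q$, up to the same factors.

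For $q=1/d$ and fixed $\alpha$, the worst-case costs are as follows, with logarithms omitted.

| Setting | Queries per task |
|---|---|
| Majority voting | $d^2$ |
| Any method using uniformly sampled entries | at least $d^{3/2}$ |
| Optimal, quasi-polynomial crowd | $d^{4/3}$ |
| Optimal, $\ln W=d^\kappa$ with $0<\kappa\le 1$ | $d^{(4-\kappa)/3}$ |
| $d$-type model [13] | $d$ |

Thus the rate of [13] extends to all rank $d$ matrices exactly when $\ln W$ is at least $d$, up to logarithmic factors.

**Low-rank matrices: prior work.** A panel of workers, together with the tasks it can solve, is a dense submatrix of $m$. Large structured submatrices of low-rank matrices are central to work on the log-rank conjecture; see [11]. Kelley and Meka [7] and Kelley, Lovett and Meka [6] find dense substructures from high moments of a Gram matrix, called grid norms in [6]. Their "sifting" argument is a form of dependent random choice [3]. We use this technique, as well as a decoupling inequality from [6].

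**Low-rank matrices: our contribution.** Lemma 3.2 shows that the row and column Gram matrices of a nonnegative rank $d$ matrix cannot both have small moments. It also quantifies the gain from moments of higher order, which produces the dependence on $\ln W$ in (1).

## 2 Metrics, Models and Baselines

### 2.1 Metrics

The *error* of an algorithm is $\frac1T\sum_i\mathbb P(\hat a_i\ne a_i)$, and its *budget* is $\mathbb E|\mathcal E|/T$. Algorithms may be randomized, and each query may depend on all earlier responses.

Throughout, $d\ge1$, $q\in(0,1]$ and $\alpha\in(0,\frac14]$. We write

$$
\Lambda=2\Big\lceil\ln\frac{8d}{q\alpha}\Big\rceil,\qquad \Psi=\Big(1+\frac d{\ln W}\Big)^{1/3}.
$$

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed. Finite sets carry the uniform probability measure, and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$.

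### 2.2 Models

**Model 2.1 (Rank $d$ model).** The class $\mathcal F(d,q)$ consists of the skill matrices $m\in[0,1]^{T\times W}$ of rank at most $d$ in which every task has quality at least $q$.

The matrices $m$ and $\mathbb E[M]$ have the same rank. Let $L^*$ be the infimum of the worst-case budget over algorithms whose error is at most $\alpha$ for every $\mathbf a$ and every $m\in\mathcal F(d,q)$. Our lower bounds use the following subclass.

**Model 2.2 (Multi-topic model).** There are $B$ disjoint blocks of $D$ topics each, with $BD\le d$. Worker $j$ knows a set $S_j$ of topics. Task $i$ involves a set $z_i$ consisting of one uniformly random topic from each block, independently over blocks and tasks. The skills are

$$
m_{ij}=\gamma\,|z_i\cap S_j|,
$$

where $\gamma$ is small enough that $m\le1$. The answers $a_i$ are independent uniform signs.

The rank is at most $BD$. Taking $B=1$ and singleton sets $S_j$ recovers the $d$-type model.

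### 2.3 Baselines for Performance

**Majority voting.** Since $m_{ij}\ge m_{ij}^2$, the mean skill on each task is at least $q$. By Hoeffding's inequality, $O(q^{-2}\ln(1/\alpha))$ random workers suffice. This order is needed already at rank one [5].

**Weighted votes and the oracle.** Put each worker $j$ in a set $S$ independently with probability $\nu_j$. Let $\xi_j$ be independent signs with arbitrary means, independent of $S$. Set $Z=\sum_{j\in S}w_j\xi_j$ with $w_j\in[0,1]$. If $V=\sum_j\nu_jw_j^2$ and $0<\theta\le V$, Bernstein's inequality gives

$$
\mathbb P(Z-\mathbb EZ\ge\theta),\quad \mathbb P(Z-\mathbb EZ\le-\theta)\ \le\ e^{-\theta^2/(4V)}. \tag{2}
$$

An oracle that knows $m$ can take $w_j=m_{ij}$. It then needs only $O(q^{-1}\ln(1/\alpha))$ random workers.

**Using graphon estimation.** With $L$ uniformly sampled entries per task, standard rank $d$ matrix estimation bounds give mean squared error of order $d/L$, up to logarithms [10]. This falls below $q$ only when $L\gtrsim d/q$. More generally, no estimator attains (1) in the sampling model of graphon estimation.

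**Proposition 2.3.** *Let $W\ge d\ge2$ and $q\le1/d$. Suppose each pair is queried independently with probability $L/W$. Then error at most $\frac14$ over $\mathcal F(d,q)$ requires $L\ge c\sqrt d/q$.*

*Proof.* Use Model 2.2 with $B=D=\lfloor\sqrt d\rfloor$ and $\gamma^2=2Bq\le1$. Give each worker one topic, so that every topic has between $W/(2B^2)$ and $2W/B^2$ workers. Every task then has quality at least $q$.

The rows are independent, so consider one row. Let $P_\pm$ be its law given the answer $\pm1$, and let $P_0$ be its law when the responses are fair coins. For independent topic sets $z,z'$, the overlap $|z\cap z'|$ is Binomial$(B,1/B)$. With $\theta=4Lq/B$,

$$
1+\chi^2(P_\pm\|P_0)=\mathbb E\prod_j\Big(1+\tfrac{L\gamma^2}W|z\cap S_j|\,|z'\cap S_j|\Big)\le\mathbb Ee^{\theta|z\cap z'|}\le\exp(e^\theta-1).
$$

If $\theta\le1/100$, both $P_+$ and $P_-$ are within total variation $1/10$ of $P_0$. The error is then at least $2/5$. ∎

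## 3 Result I: Beating Majority at Every Rank

We state the theorem, describe the algorithm, and then give the proof.

**Theorem 3.1.** *There are absolute constants $C_0,C$ such that the following hold whenever $T\ge W^3$.*

*(a) If $\ln W\ge C_0\Lambda^2$, then $L^*\le C\Lambda^6\,\Psi/q$.*

*(b) If $\ln W\ge C_0p\Lambda$ for an even integer $2\le p\le\Lambda$, then $L^*\le C\Lambda^5\,d^{\,p/(3p-2)}/q$.*

**Two Stage Algorithm.** The algorithm takes $\alpha$ and a parameter $L$. A *design* is a pair $(\mathcal N,\mathcal A)$ with three properties:

1. $\mathcal N\subset[W]$ has at most $L$ workers.
2. $\mathcal A\subset\{-1,1\}^{\mathcal N}$ is a union of at most $\sqrt W$ half-spaces $\{\xi:\sum_jw_j\xi_j\ge\theta\}$ with nonnegative weights.
3. A vector of fair coins lies in $\mathcal A$ with probability at most $\alpha/4$.

Write $M_{i\mathcal N}=(M_{ij})_{j\in\mathcal N}$. The design *resolves* task $i$ if $M_{i\mathcal N}\in\mathcal A$ or $-M_{i\mathcal N}\in\mathcal A$. This can be checked without knowing $a_i$.

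- **Stage 1: Choosing a design.**
  - Draw a uniformly random set $\mathcal S$ of $W^2$ tasks, and give them to all workers.
  - Select a design $(\mathcal N,\mathcal A)$ that resolves the most tasks in $\mathcal S$.
- **Stage 2: Estimating the answers.**
  - Give every remaining task to the workers in $\mathcal N$.
  - For every task, output $\hat a_i=1$ if $M_{i\mathcal N}\in\mathcal A$, and $\hat a_i=-1$ otherwise.

The two stage format comes from [13]. Choosing a rule by how often its vote is decisive also appears in the windowing step of [14].

The main work is to show that some design resolves almost every task. For $m:X\times Y\to[0,1]$, where $X$ indexes tasks and $Y$ indexes workers, define the Gram kernels

$$
K_X(x,x')=\mathbb E_y\,m(x,y)m(x',y),\qquad K_Y(y,y')=\mathbb E_x\,m(x,y)m(x,y').
$$

**Lemma 3.2 (Moment dichotomy).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Choose $(p,\sigma)$ in one of two ways:*

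*(a) $p=t\Lambda$ for an integer $1\le t\le d$, and $\sigma=c_1q\,(t/d)^{1/3}/\Lambda^2$;*

*(b) $p$ even with $2\le p\le\Lambda$, and $\sigma=c_1q\,d^{-p/(3p-2)}/\Lambda^2$.*

*Let $m:X\times Y\to[0,1]$ have rank at most $d$, with $\mathbb E_y\,m(x,y)^2=q$ for every $x$. Then*

$$
\|K_Y\|_p>\sigma\qquad\text{or}\qquad\|K_X\|_k>k\sigma\ \text{ for some even }2\le k\le p.
$$

The proof is in Appendix A. The first alternative will give a panel of workers, and the second will give a vector of vote weights. Both are extracted by the following variant of sifting [6, 7].

**Lemma 3.3 (Sifting).** *Suppose $\|K_Y\|_k\ge\kappa>0$ for an integer $k\ge2$. Then there is a probability density $\pi\le2\kappa^{-k}$ on $Y$ such that $f(x)=\mathbb E_y\,\pi(y)m(x,y)$ satisfies $\mathbb Ef^2\ge\kappa/2$. The same holds with $X$ and $Y$ exchanged.*

*Proof.* Draw $x_1,\dots,x_{k-1}$ independently from $X$. Put $\zeta=\mathbb E_y\prod_l m(x_l,y)$ and $\pi(y)=\zeta^{-1}\prod_lm(x_l,y)$, and define $f$ from $\pi$ as in the statement. If $\zeta=0$, set $f=0$.

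Expanding the squares gives $\mathbb E\zeta^2=\mathbb EK_Y^{k-1}$ and $\mathbb E[\zeta^2\|f\|_2^2]=\mathbb EK_Y^k$. Hence

$$
\mathbb E\big[\zeta^2(\|f\|_2^2-\kappa/2)\big]\ge\|K_Y\|_k^k-\tfrac\kappa2\|K_Y\|_k^{k-1}\ge\kappa^k/2.
$$

Some tuple attains at least this value. For that tuple, $\|f\|_2^2\ge\kappa/2$. Since $f\le1$ and $\zeta\le 1$, also $\zeta\ge\zeta^2\ge\kappa^k/2$. ∎

**Lemma 3.4 (A good design exists).** *Let $(p,\sigma)$ be as in Lemma 3.2. Let $L=C_1\Lambda^3/\sigma$ and $\ln W\ge C_0p\Lambda$, for suitable absolute constants $C_1,C_0$. For every $m\in\mathcal F(d,q)$ there is a design with*

$$
\tfrac1T\textstyle\sum_i\mathbb P(a_iM_{i\mathcal N}\notin\mathcal A)\le\alpha/4.
$$

*Proof.* We have $1/\sigma\le e^{C\Lambda}$. We choose $C_0$ last, so that each quantity bounded below by the phrase "at most $e^{Cp\Lambda}$" is at most $W^{1/10}$.

The set $\mathcal A$ of any design is increasing, so lowering skills can only increase the probability in the lemma. Scaling rows down does not raise the rank. We may therefore assume that every task has quality exactly $q$.

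*Removing tasks in rounds.* Put $\varepsilon=\alpha/32$ and $\Delta=1+\ln(1/\varepsilon)\le C\Lambda$. Start with $X=[T]$ and $Y=[W]$. While $|X|>\varepsilon T$, round $r$ removes a fraction $\delta_r$ of the current set $X$. More than $\varepsilon T$ tasks remain before the last round, so

$$
\textstyle\sum_r\delta_r\le\Delta. \tag{3}
$$

Round $r$ also produces a random half-space $\mathcal A_r$. We will ensure that

$$
\mathbb P(\text{fair coins lie in }\mathcal A_r)\le\frac{\varepsilon\delta_r}\Delta,\qquad
\mathbb P\big((a_iM_{ij})_j\notin\mathcal A_r\big)\le\frac{\varepsilon\delta_r}\Delta \tag{4}
$$

for every task $i$ removed in that round. Both probabilities include the randomness of $\mathcal A_r$.

Let $C_2$ be a large constant and $N_0=C_2\Lambda/\sigma$, which is at most $e^{Cp\Lambda}$. Draw one shared set $S_0$ that contains each worker independently with probability $N_0/W$. In each round, apply Lemma 3.2 to the current $X$.

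*Case A: $\|K_Y\|_p>\sigma$.* Lemma 3.3 gives a density $\pi\le2\sigma^{-p}$ on the workers. Its mean skill $f(x)\in[0,1]$ satisfies $\mathbb Ef^2\ge\sigma/2$. Values of $f$ below $\sqrt\sigma/2$ contribute at most $\sigma/4$. The other values lie in at most $C\Lambda$ dyadic ranges. So there is $\eta\in[\sqrt\sigma/2,1]$ with

$$
\delta_r:=\mathbb P_x(f(x)\ge\eta)\ge\frac{c\sigma}{\Lambda\eta^2}\ge e^{-C\Lambda}.
$$

Remove these tasks, and put $N_r=C_2\Lambda/\eta^2$. Form a panel $S_r$ by including each worker $j$ independently with probability $N_r\pi(j)/W$. This is a valid probability, because $N_r\pi(j)$ is at most $e^{Cp\Lambda}$. Let

$$
\mathcal A_r=\{\xi:\textstyle\sum_{j\in S_r}\xi_j\ge N_r\eta/2\}.
$$

The sum has mean zero for fair coins, and mean at least $N_r\eta$ for $\xi=(a_iM_{ij})_j$ when $i$ is removed. By (2), both probabilities in (4) are at most $e^{-C_2\Lambda/16}$. This gives (4) for large $C_2$. The expected size of the panel is

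$$
N_r\le C\Lambda^2\delta_r/\sigma. \tag{5}
$$

*Case B: $\|K_X\|_k>k\sigma$ for some even $2\le k\le p$.* Lemma 3.3 gives a density $\pi\le2\sigma^{-k}$ on $X$. The weights $w_y=\mathbb E_x\,\pi(x)m(x,y)\in[0,1]$ satisfy $\kappa:=\mathbb E_yw_y^2\ge k\sigma/2$.

The function $x\mapsto\mathbb E_y\,w_ym(x,y)$ is at most $1$ and has mean $\kappa$ under $\pi$. It is therefore at least $\kappa/2$ on a set of $\pi$-mass at least $\kappa/2$. Remove this set. Its uniform mass is

$$
\delta_r\ge\kappa\sigma^k/4\ge e^{-Ck\Lambda}.
$$

Let

$$
\mathcal A_r=\{\xi:\textstyle\sum_{j\in S_0}w_j\xi_j\ge N_0\kappa/4\}.
$$

The sum has mean zero for fair coins, and mean at least $N_0\kappa/2$ for a removed task. Apply (2) with $V=N_0\kappa$. Both probabilities in (4) are at most $e^{-N_0\kappa/64}\le e^{-C_2k\Lambda/128}$, which again gives (4) for large $C_2$. This case uses no workers outside $S_0$.

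*Assembling the design.* In both cases $1/\delta_r$ is at most $e^{Cp\Lambda}$. By (3), there are at most $\sqrt W$ rounds. Let $\mathcal N$ be the union of $S_0$ and the panels, and let $\mathcal A=\bigcup_r\mathcal A_r$. Take expectations over the random sets. By (3), (4) and (5):

- the expected size of $\mathcal N$ is at most $C\Lambda^3/\sigma$, which is at most $L/4$ for large $C_1$;
- the expected fair-coin measure of $\mathcal A$ is at most $\varepsilon$;
- the expected value of $\frac1T\sum_i\mathbb P(a_iM_{i\mathcal N}\notin\mathcal A)$ is at most $2\varepsilon$, counting all tasks that were never removed as failures.

By Markov's inequality, some realization has all three quantities at most four times these bounds. It is the required design. ∎

**Proof of Theorem 3.1.** For (a), use Lemma 3.2(a) with $t=\min\{d,\lfloor\ln W/(C_0\Lambda^2)\rfloor\}$. For (b), use Lemma 3.2(b). In either case $\ln W\ge C_0p\Lambda$. Run the algorithm with $L=C_1\Lambda^3/\sigma$.

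The budget is at most $L+W^3/T\le L+1$. This gives the bound in (b). It also gives the bound in (a), because $(d/t)^{1/3}\le C\Lambda^{2/3}\Psi$.

It remains to bound the error. For large $C_0$, both $L$ and $1/\alpha$ are at most $W^{1/10}$. Half-spaces in $\mathbb R^n$ have VC dimension $n+1$, so by Sauer's lemma they cut out at most $2^{(n+1)^2}$ subsets of the cube. The number of designs is thus at most

$$
(W+1)^L\,2^{(L+1)^2\sqrt W}\le e^W.
$$

Generate the whole matrix $M$ in advance and condition on it. Apply Hoeffding's inequality for sampling without replacement [4] to each design. Except with probability $2e^We^{-W^2\alpha^2/128}\le\alpha/8$, every design has unresolved fractions in $\mathcal S$ and in $[T]$ that differ by at most $\alpha/16$. Comparing with the design of Lemma 3.4, the selected design leaves an expected fraction at most $\alpha/4+\alpha/8+\alpha/8=\alpha/2$ of all tasks unresolved.

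A resolved task is labeled wrongly only if $-a_iM_{i\mathcal N}\in\mathcal A$. Given $\mathcal S$ and $i\notin\mathcal S$, row $i$ is independent of the selected design. The coordinates of $-a_iM_{i\mathcal N}$ are then independent signs with nonpositive means. Since $\mathcal A$ is increasing, this event has probability at most the fair-coin measure of $\mathcal A$, which is at most $\alpha/4$.

Finally, $\mathcal S$ contains a fraction at most $1/W\le\alpha/4$ of the tasks. The total error is at most $\alpha$. ∎

## 4 Result II: A Lower Bound for Every Crowd Size

**Theorem 4.1.** *There are absolute constants $C_3,c>0$ such that, if $q\le1/d$ and $\ln W\ge C_3\ln(2d)$, then for every $T$,*

$$
L^*\ge\frac{c\,\Psi}{q\ln(2d)}.
$$

The bound covers fully adaptive algorithms, even if they are told which topics each worker knows. Together with Theorem 3.1(a), it proves (1).

The following informal comparison explains the exponent. In Model 2.2, let each worker know each topic independently with probability $\beta$. Relative to $1/q$, three strategies have the following costs:

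- majority voting costs a factor $1/(B\beta)$;
- testing every topic within one random sample of workers costs a factor $B$;
- forming panels that share topics costs a factor $\beta d/\ln W$, since a panel can share only about $\ln W$ of each member's $\beta d$ topics.

The product of these factors is $d/\ln W$. We choose the parameters to make them equal, and prove that no algorithm does substantially better. The construction resembles the product distribution for set disjointness in [1].

**Reduce to a single task.** Fix a prior on skill rows such that independent draws always form a matrix in $\mathcal F(d,q)$. For a procedure that queries one task, let $P_\pm$ be the law of its transcript when the answer is $\pm1$. Let $P_0$ be the law under fair-coin responses. Suppose that every deterministic procedure with at most $n$ queries satisfies

$$
\mathrm{TV}(P_+,P_0)\le1/10. \tag{6}
$$

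Flipping all responses gives the same bound for $P_-$. So any procedure with at most $n$ queries, randomized or not, errs with probability at least $2/5$ on a uniform answer.

Now take an algorithm for $T$ tasks with budget $L$ and error at most $1/4$. Place the single task at a uniform position, and simulate the other tasks from the prior with uniform answers. Abort if the algorithm asks for more than $n$ responses to that task. The resulting error is at most $1/4+L/n$, so $L\ge3n/20$. It suffices to prove (6) with $n\ge c\Psi/(q\ln(2d))$.

Put $\ell=\ln W$ and $B=\lfloor(d/\ell)^{1/3}\rfloor$. A sign with mean $u$ has Kullback–Leibler divergence at most $u^2$ from a fair coin. If $B\le1$, then $\Psi\le3$. In that case, take all skills equal to $\sqrt q$ and $n=1/(50q)$. The chain rule and Pinsker's inequality give (6).

From now on, assume $B\ge2$, so that $\Psi\le2B$.

**Construct the crowd.** Use Model 2.2 with

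$$
D=\lfloor d/B\rfloor\ge B^2\ell/2,\qquad\gamma^2=2Bq.
$$

All skills are at most $B\gamma\le\sqrt{2/\ell}\le1/2$. We claim that the sets $S_j$ can be chosen so that:

1. every topic is known by at least $W/(2B^2)$ workers;
2. $|S_j|\le4D/B$ for every $j$;
3. every set $Q$ of workers and every set $H$ of topics satisfy
$$
\textstyle\sum_{j\in Q}|S_j\cap H|\le2|Q||H|/B^2+2\ell|Q|+d.
$$

Let each worker know each topic independently with probability $1/B^2$. By Chernoff's bound, property 1 fails with probability at most $de^{-W/(8B^2)}$. A binomial variable $Z$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$, and hence $\mathbb P(Z>2\mathbb EZ+u)\le e^{-u}$. Since $2\ell\le2D/B$, property 2 fails with probability at most $1/W$. Property 3 fails with probability at most

$$
2^de^{-d}\textstyle\sum_{r\ge1}W^rW^{-2r}\le2/W.
$$

For large $C_3$, these probabilities sum to less than one. Fix sets with all three properties. By property 1, every task has quality at least $\gamma^2B/(2B^2)=q$.

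**Few topics can be examined closely.** Put

$$
N=\Big\lfloor\frac1{1280\,\gamma^2\ln(2d)}\Big\rfloor,\qquad n=\varepsilon B^2N,\qquad\varepsilon=10^{-4}.
$$

We have $\gamma^2\ln(2d)\le1/C_3$. So for large $C_3$, $N\ge1/(2560\gamma^2\ln(2d))$. It follows that $n\ge cB/(q\ln(2d))$, as required. It also follows that $d/N\le5120B\ell/C_3\le\varepsilon B^2\ell$.

Fix a deterministic procedure with at most $n$ queries. Call a topic *saturated* if at least $N$ of the queried workers know it, and let $H$ be the set of saturated topics. The queried workers are distinct, so property 3 gives

$$
N|H|\le2\varepsilon N|H|+2\ell n+d.
$$

Therefore, on every transcript,

$$
|H|\le6\varepsilon B^2\ell\le12\varepsilon D. \tag{7}
$$

Call a topic *active* at a query if the current worker knows it and fewer than $N$ earlier workers did. Write $z$ for the topic set of the task. Define a modified law $\tilde P$, under which each response has mean $\gamma$ times the number of active topics in $z$. The joint laws of $z$ and the transcript under $P_+$ and $\tilde P$ agree on the event $z\cap H=\emptyset$. Hence

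$$
\mathrm{TV}(P_+,\tilde P)\le\tilde P(z\cap H\neq\emptyset). \tag{8}
$$

**The posterior stays flat.** Work under $\tilde P$, with responses $\xi_1,\xi_2,\dots$. Fix a block. Let $u_r$ be $\gamma$ times the number of topics of $z$ outside this block that are active at query $r$. For a topic $s$ in the block, define

$$
\Gamma_s(r)=\sum_{r'\le r:\ s\text{ active at }r'}\ln\frac{1+(u_{r'}+\gamma)\xi_{r'}}{1+u_{r'}\xi_{r'}}.
$$

Condition on the first $r$ responses and on the topics of $z$ in the other blocks. By Bayes' rule, the probability that $s\in z$ is then proportional to $e^{\Gamma_s(r)}$.

The sum has at most $N$ terms, and they occur at predictable times. Since $u_r+\gamma\le1/2$, each term has absolute value at most $2\gamma$. Given $z$ and the past, $\xi_r$ has mean $\theta\in\{u_r,u_r+\gamma\}$. The conditional mean of the corresponding term is

$$
\int_{u_r}^{u_r+\gamma}\frac{\theta-v}{1-v^2}\,dv,
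$$

which has absolute value at most $\gamma^2$. The total drift is thus at most $N\gamma^2\le1/4$. The maximal Azuma–Hoeffding inequality gives

$$
\tilde P\big(\max_r|\Gamma_s(r)|>\tfrac12\big)\le2e^{-1/(128N\gamma^2)}\le2(2d)^{-10}.
$$

Let $\Omega$ be the union of these events over all topics, so that $\tilde P(\Omega)\le(2d)^{-9}$. Outside $\Omega$, each of the conditional probabilities above is at most $e/D\le3/D$.

Now let $A$ be any set of topics determined by the first $r$ responses. Average out the topics in the other blocks, and sum over the blocks. This yields

$$
\tilde{\mathbb E}\big[|z\cap A|\ \big|\ \xi_1,\dots,\xi_r\big]\le\frac{3|A|}D+B\,\tilde P(\Omega\mid\xi_1,\dots,\xi_r). \tag{9}
$$

**Proof of Theorem 4.1.** Apply (9) to the complete transcript with $A=H$. By (7) and (8),

$$
\mathrm{TV}(P_+,\tilde P)\le36\varepsilon+(2d)^{-8}.
$$

Next apply (9) to the topic set of the next worker queried. By property 2, the conditional mean of the next response lies between $0$ and $\gamma\big(12/B+B\,\tilde P(\Omega\mid\xi_1,\dots,\xi_r)\big)$. For the laws of the transcript, the chain rule gives

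$$
\mathrm{KL}(\tilde P\|P_0)\le n\gamma^2\Big(\frac{288}{B^2}+2B^2\tilde P(\Omega)\Big)\le290\,\varepsilon N\gamma^2\le74\varepsilon.
$$

By Pinsker's inequality,

$$
\mathrm{TV}(P_+,P_0)\le36\varepsilon+(2d)^{-8}+\sqrt{37\varepsilon}<1/10.
$$

This is (6). ∎

## 5 Conclusion

Low rank and nonnegative skills suffice to beat the worst-case cost of majority voting, without any notion of worker type. Compared with an oracle that knows the skills and queries random workers, the price is a factor $(1+d/\ln W)^{1/3}$, up to logarithms. Choosing the workers improves on uniform sampling by a power of $d$. Adaptivity beyond two stages gains at most logarithmic factors.

The result is statistical. Stage 1 is an exhaustive search, and we make no claim about its running time. We also leave open the exact logarithmic factors, the sharp rate for $q>1/d$, and the exact exponent when $W$ is a fixed small power of $d/q$.

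## References

[1] L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

[2] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[3] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[5] D. R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

[6] Z. Kelley, S. Lovett and R. Meka. Explicit separations between randomized and deterministic Number-on-Forehead communication. arXiv:2308.12451.

[7] Z. Kelley and R. Meka. Strong bounds for 3-progressions. *FOCS*, 2023.

[8] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. arXiv:1602.03481.

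[9] D. Kim, J. Lee and H. W. Chung. A worker-task specialization model for crowdsourcing: efficient inference and fundamental limits. arXiv:2111.12550.

[10] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011.

[11] S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 2016.

[12] S. Mandal, S. T. Kong, D. Katselis and R. Srikant. Spectral clustering for crowdsourcing with inherently distinct task types. arXiv:2302.07393.

[13] D. Shah and C. L. Yu. Reducing crowdsourcing to graphon estimation, statistically. *AISTATS*, 2018. arXiv:1703.08085.

[14] N. B. Shah, S. Balakrishnan and M. J. Wainwright. A permutation-based model for crowd labeling: optimal estimation and robustness. arXiv:1606.09632.

## Appendix A: Proving the Moment Dichotomy

Let $m$ and $p$ be as in Lemma 3.2. Let $\sigma>0$ be any number such that

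$$
\|K_Y\|_p\le\sigma,\qquad\|K_X\|_k\le k\sigma\quad\text{for all even }2\le k\le p. \tag{10}
$$

We show that $\sigma$ exceeds the value in the lemma when $c_1$ is small enough.

**Two facts about moments.** Let $U$ be a random vector with an independent copy $U'$. For even $k$, put $[U]_k=\|\langle U,U'\rangle\|_k$. Then $[U]_k^k=|\mathbb EU^{\otimes k}|^2$. For independent $U,V$ we also have $\mathbb E\langle U,V\rangle^k=\langle\mathbb EU^{\otimes k},\mathbb EV^{\otimes k}\rangle$. Hence, for any linear map $S$,

$$
\|\langle U,V\rangle\|_k^2\le[U]_k[V]_k,\qquad[SU]_k\le\|S\|^2[U]_k. \tag{11}
$$

The first inequality is the decoupling inequality of [6, Lemma 4.3].

**Spectral truncation.** Write the singular value decomposition as $m(x,y)=\sum_l\lambda_l\phi_l(x)\psi_l(y)$, with orthonormal systems in $L^2(X)$ and $L^2(Y)$. Keep the indices with $\lambda_l^2\ge q/(16d)$. Over these indices, define

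$$
u_x=(\phi_l(x))_l,\qquad v_y=(\lambda_l\psi_l(y))_l.
$$

At most $d$ indices are dropped, so $\mathbb E(m(x,y)-\langle u_x,v_y\rangle)^2\le q/16$.

The vector $u_x$ is the image of $m(x,\cdot)$ under a linear map of squared norm at most $16d/q$. The vector $v_y$ is the image of $m(\cdot,y)$ under the contraction $\Pi f=\mathbb E_xf(x)u_x$. Put $\tau=16d\sigma/q$. By (10), (11) and orthonormality,

$$
[v]_p\le\sigma,\qquad[u]_k\le k\tau\ \ (k\le p\text{ even}),\qquad\mathbb E_x\langle u_x,u_{x'}\rangle^2=|u_{x'}|^2\le16d. \tag{12}
$$

Let $X_0$ be the set of $x'$ such that $\mathbb E_x\langle u_x,u_{x'}\rangle^k\le(8k\tau)^k$ for all even $2\le k\le p$. By Markov's inequality, its complement has measure at most $8^{-2}+8^{-4}+\dots=1/63$.

**Choosing a skill level.** Recall that $\mathbb Em^2=q$. Discard three kinds of pairs $(x,y)$:

- those with $x\notin X_0$, which contribute at most $q/63$ to $\mathbb Em^2$;
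- those with $\langle u_x,v_y\rangle<m/2$, which contribute at most $4\,\mathbb E(m-\langle u_x,v_y\rangle)^2\le q/4$;
- those with $m<\sqrt q/2$, which contribute at most $q/4$.

The remaining pairs contribute at least $q/4$, and their values lie in at most $\Lambda$ dyadic ranges $[\gamma,2\gamma)$. Put $g=q/(32\Lambda)$. Then there are $\gamma\in(0,1]$ and $G\subset X_0\times Y$ such that

$$
m\ge\gamma\ \text{ and }\ \langle u_x,v_y\rangle\ge\gamma/2\ \text{ on }G,\qquad\mathbb P(G)\ge2\rho,\quad\text{where }\rho=g/\gamma^2.
$$

We have $\sigma\ge\mathbb EK_Y\ge(\mathbb Em)^2\ge(\rho\gamma)^2=\rho g$. Also $\rho\ge g$, and both $32d/q$ and $\Lambda$ are at most $e^{\Lambda/2}$. Therefore

$$
\rho\le\sigma/g,\qquad\gamma^2\ge g^2/\sigma,\qquad d/\rho\le e^\Lambda. \tag{13}
$$

**Proof of Lemma 3.2(b).** By (11) and (12),

$$
\tfrac14\gamma^2\rho^{2/p}\le\|\langle u_x,v_y\rangle\|_p^2\le p\tau\sigma=16pd\sigma^2/q.
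$$

Substitute $\gamma^2=g/\rho$ and use $\rho\le\sigma/g$. This gives

$$
(\sigma/g)^{3-2/p}\ge\frac q{64pdg}\ge\frac1{pd}.
$$

Since $p\le\Lambda$ and $p/(3p-2)\le1/2$, we obtain $\sigma\ge cq\,d^{-p/(3p-2)}\Lambda^{-3/2}$. ∎

**Proof of Lemma 3.2(a).** The preceding argument gains nothing from moments above order $\Lambda$. To use order $p=t\Lambda$, we replace one task by the average of $t$ tasks that suit the same worker. We show that these averages keep a large inner product with the worker vectors, although their inner products with each other are small.

*Step 1: averaging tasks.* Let $G_y=\{x:(x,y)\in G\}$ and $Y_0=\{y:\mathbb P(G_y)\ge\rho\}$. Then $\mathbb P(Y_0)\ge\rho$. Draw $y$ uniformly from $Y$. If $y\in Y_0$, draw $x_1,\dots,x_t$ independently and uniformly from $G_y$, and set

$$
U=\frac1t\sum_{l=1}^tu_{x_l},\qquad b=\mathbb E[U\mid y].
$$

If $y\notin Y_0$, set $U=b=0$.

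For $y\in Y_0$ we have $b=\Pi f_y$, where $f_y=\mathbf 1_{G_y}/\mathbb P(G_y)$. Set $f_y=0$ for all other $y$. Pointwise, $0\le f_y\le m(\cdot,y)/(\rho\gamma)$. Hence $0\le\langle f_y,f_{y'}\rangle\le K_Y(y,y')/(\rho\gamma)^2$, and (11) gives

$$
[b]_p\le\sigma/(\rho\gamma)^2=\sigma\gamma^2/g^2. \tag{14}
$$

*Step 2: fluctuations in one direction.* Put

$$
s=\Lambda\tau+\sqrt{td/\rho}.
$$

Fix $y\in Y_0$ and $x'\in X_0$. Let $Z=\langle u_x,u_{x'}\rangle$, with $x$ uniform on $G_y$. This law of $x$ has density at most $1/\rho$. By (13) and $t\le d$, we have $t/\rho\le e^\Lambda$. So (12) and the definition of $X_0$ give

$$
t\,\mathbb EZ^2\le(4s)^2,\qquad t\,\mathbb EZ^k\le(8ek\tau)^k\quad\text{for even }\Lambda\le k\le p.
$$

For $2\le k\le\Lambda$, log-convexity of moments between orders $2$ and $\Lambda$ gives $t\,\mathbb E|Z|^k\le(8es)^k$. For larger even $k$, use $k^k\le e^kk!$. For larger odd $k$, use Cauchy–Schwarz between the neighboring even orders. After centering, we obtain

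$$
t\,\mathbb E|Z-\mathbb EZ|^k\le k!\,s_1^k\qquad(2\le k\le p),\qquad\text{where }s_1=Cs.
$$

Define $h(x')=t\langle U-b,u_{x'}\rangle$. Given $y$, this is a sum of $t$ independent copies of $Z-\mathbb EZ$. For $k\le p$, the multinomial expansion bounds $\mathbb E[h(x')^k\mid y]/k!$ by the coefficient of $\zeta^k$ in

$$
\Big(1+\frac1t\sum_{l\ge2}(s_1\zeta)^l\Big)^t.
$$

All coefficients are nonnegative, and the value at $\zeta=1/(2s_1)$ is at most $2$. Thus $\mathbb E[h(x')^k\mid y]\le2k!\,(2s_1)^k$.

Average this bound over $x'\in X_0$. For each even $2\le k\le p$, apply Markov's inequality with the factor $2^k$. The failure probabilities sum to at most $1/3$. So there is an event $H\subset\{y\in Y_0\}$, determined by $(y,x_1,\dots,x_t)$, with $\mathbb P(H)\ge\rho/2$, on which

$$
\mathbb E_{x'}\big[\mathbf 1_{X_0}(x')\,|h(x')|^k\big]\le k!\,(Cs)^k\qquad(0\le k\le p). \tag{15}
$$

The odd orders again follow by Cauchy–Schwarz.

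*Step 3: two averages have a small inner product.* Let $V=U\mathbf 1_H$, and let primes denote an independent copy of the whole experiment. If $y'\notin Y_0$, then $V'=0$. If $y'\in Y_0$, then

$$
\langle U-b,U'\rangle=t^{-2}\textstyle\sum_lh(x'_l).
$$

Given $y'$, the points $x'_l$ are independent, with density at most $\mathbf 1_{X_0}/\rho$. Condition also on an unprimed outcome in $H$. The multinomial expansion and (15) give

$$
\mathbb E\Big(\sum_l|h(x_l')|\Big)^p\le\rho^{-t}\binom{p+t-1}{t-1}\,p!\,(Cs)^p\le(Cps)^p.
$$

Here we used $\rho^{-t}\le e^{\Lambda t}=e^p$ and $\binom{p+t-1}{t-1}\le4^p$. It follows that

$$
\|\langle(U-b)\mathbf 1_H,V'\rangle\|_p\le Cps/t^2=C\Lambda s/t.
$$

By the triangle inequality and (11),

$$
[V]_p\le C\Lambda s/t+\|\langle b,V'\rangle\|_p\le C\Lambda s/t+\sqrt{[b]_p[V]_p}.
$$

Bound the square root by $([b]_p+[V]_p)/2$ and use (14). This gives

$$
[V]_p\le C\Lambda s/t+\sigma\gamma^2/g^2. \tag{16}
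$$

*Step 4: an average correlates with an independent worker.* For $\mathbf x\in X^t$, let $\omega(\mathbf x)$ be the fraction of $y\in Y$ such that $y\in Y_0$ and every entry of $\mathbf x$ lies in $G_y$. The experiment of Step 1 produces the tuple $\mathbf x$ with probability at most $\omega(\mathbf x)(\rho|X|)^{-t}$. So it produces a tuple with $\omega\le\rho^{t+1}/4$ with probability at most $\rho/4$. Hence, with probability at least $\rho/4$, the event $H$ holds and $\omega>\rho^{t+1}/4$.

Let $y''$ be an independent uniform worker. With probability at least $\rho^{t+2}/16\ge e^{-4p}$, the event $H$ holds and all of $x_1,\dots,x_t$ lie in $G_{y''}$. In that case $\langle V,v_{y''}\rangle\ge\gamma/2$. By (11) and (12),

$$
c\gamma^2\le\|\langle V,v_{y''}\rangle\|_p^2\le[V]_p\,\sigma. \tag{17}
$$

*Step 5: combining the bounds.* Insert (16) into (17). Substitute the definitions of $s$ and $\tau$, use $\rho=g/\gamma^2$, and divide by $\gamma^2$. The result is

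$$
c\ \le\ \frac{\Lambda^2d\sigma^2}{tq\gamma^2}+\Big(\frac{\Lambda^2d\sigma^2}{tg\gamma^2}\Big)^{1/2}+\frac{\sigma^2}{g^2}.
$$

Put $\Theta=\Lambda^2d\sigma^3/(tg^3)$. Since $q\ge g$ and $\gamma^2\ge g^2/\sigma$, the right side is at most $\Theta+\sqrt\Theta+\sigma^2/g^2$. Therefore $\Theta\ge c$ or $\sigma\ge cg$. Since $t\le d$ and $g=q/(32\Lambda)$, both cases give

$$
\sigma\ge c\,q\,(t/d)^{1/3}\Lambda^{-5/3}.
$$

For small enough $c_1$, this exceeds the value in Lemma 3.2(a), so (10) cannot hold at that value. ∎
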